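# A Sharp Speed Limit for Restart Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Restart sampling alternates a large Gaussian noise injection with the probability flow ODE. It was introduced with error bounds suggesting that it contracts accumulated errors more strongly than the reverse SDE. We determine how large this advantage can be. With exact scores, one Restart iteration has exactly the $\chi^2$ contraction coefficient of one SDE pass. The two can still separate under repetition, because Restart is a non-reversible Markov chain. If the denoiser is $L$-Lipschitz, we show that Restart relaxes at most $O(\log^2L)$ times faster than the same loop run with the SDE. The bound is dimension-free, needs no convexity or isoperimetry, and extends to multi-level schedules. It is also sharp: on every noise interval, we construct compactly supported data for which Restart is $\Omega(\log^2L)$ times faster.

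## 1 Introduction

Diffusion models can be sampled with a reverse SDE or with a probability flow ODE [2]. The SDE forgets part of the error made earlier in sampling, while the ODE is cheaper to discretize. Restart sampling, due to Xu et al. [1], combines the two. It adds noise to move from a level $t_{\min}$ up to $t_{\max}$, returns along the ODE, and repeats.

Xu et al. give two reasons for its success. Restart has the discretization error of an ODE, and their contraction bound for it is better than their bound for the SDE. The second reason compares upper bounds, so it leaves open whether the choice of backward process really changes the contraction. To isolate that effect, we compare Restart with the *SDE cycle*, which adds the same noise and returns along the SDE.

The SDE cycle is well studied. It is the proximal sampler [3, 4], and its spectral gap is determined by the maximal correlation of a Gaussian channel [5, 6]. Recent work treats its mixing on multimodal and structured data [6, 7, 8]. Lower bounds on this gap transfer easily to convergence guarantees for Restart, but they do not limit how much faster Restart may be. Composing noise with a deterministic map can accelerate mixing exponentially [9], and non-reversible lifts can reduce a relaxation time to its square root [10]. We know of no earlier limit on the acceleration produced by the probability flow map, and no earlier example in which it is unbounded.

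This paper makes three contributions. **(1)** We prove that Restart gains at most a factor $O(\log^2L)$ over the SDE cycle, with a version for each initial law and each multi-level schedule (Sec 3). **(2)** We construct data on which the ratio of worst-case relaxation times has order $\log^2L$ (Sec 4). **(3)** We deduce a bound in terms of the data diameter alone, and determine the relaxation time of Restart on log-concave data up to universal constants (Sec 4.3).

## 2 Background on Restart and SDE Cycles

Let the data $X_0\in\mathbb R^d$ have compact support. We index noise by its variance $\tau=t^2$. Thus $X_\tau$ is a Brownian motion started at $X_0$, with density $p_\tau$ and heat semigroup $P_\tau$. Put $a=t_{\min}^2>0$ and $b=t_{\max}^2$. Scores and solvers are exact throughout, and earlier sampling errors enter through the initial law.

The probability flow ODE is $\dot x=-\frac12\nabla\log p_\tau(x)$. Its solution map $\Psi_\tau$ from level $a$ to level $\tau$ is a diffeomorphism carrying $p_a$ to $p_\tau$. The denoiser $x\mapsto\mathbb E[X_0\mid X_\tau=x]$ has Jacobian

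$$
\tau^{-1}\operatorname{Cov}(X_0\mid X_\tau=x)=I+\tau\nabla^2\log p_\tau(x)\succeq0. \tag{1}
$$

Let $L\ge2$ bound its Lipschitz constant for all $\tau\in[a,b]$.

The reverse SDE from $b$ to $a$ samples the posterior, so its Markov operator is $Qf(x)=\mathbb E[f(X_a)\mid X_b=x]$. The two loops have Markov operators

$$
\text{(Restart)}\quad Rf=P_{b-a}(f\circ\Psi_b^{-1}),\qquad\qquad \text{(SDE cycle)}\quad Sf=P_{b-a}Qf .
$$

Both preserve $p_a$. For a law $q$, write $\chi(q)=\|dq/dp_a-1\|_{L^2(p_a)}$, and let $\|\cdot\|_0$ be the operator norm on mean-zero $L^2$ functions. The *relaxation time*

$$
T_R=\min\{K:\|R^K\|_0\le\tfrac12\}
$$

is the number of iterations needed to halve $\chi(q)$ for every $q$. Define $T_S$ in the same way.

## 3 Explaining Restart and SDE contraction

A single iteration is easy to understand. Composition with $\Psi_b$ is unitary from $L^2(p_b)$ to $L^2(p_a)$, and $Q$ is the adjoint of $P_{b-a}$. Hence

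$$
R^*f=(Qf)\circ\Psi_b,\qquad S=RR^* . \tag{2}
$$

One Restart iteration therefore has the same $\chi^2$ contraction coefficient as one SDE pass from $b$ to $a$. Also $\|R\|_0^2=\|S\|_0$, so $T_R\le2T_S$.

Identity (2) gives no bound in the other direction. For illustration, take $p_a=\mathcal N(0,\operatorname{diag}(\lambda,a))$, and follow the ODE by the linear map that exchanges the two standardized coordinates. The new chain still satisfies $S=RR^*$. Its relaxation time stays bounded as $\lambda\to\infty$, whereas $T_S\to\infty$. *Can the probability flow map itself move slowly decaying errors into quickly decaying directions?* Our first theorem limits its ability to do so.

**Theorem 1 (Informal).** *For a universal constant $C$,*

$$
\tfrac12T_R\le T_S\le C\log^2L\cdot T_R .
$$

*From any initial law $q$, the accuracy reached by $K$ Restart iterations on arbitrary subintervals of $[a,b]$ is reached, up to $\varepsilon\chi(q)$, by $CK\varepsilon^{-2}\log^2L$ SDE cycles.*

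Appendix A.1 gives the formal statement and proof. In coordinates that follow the ODE, adding noise becomes an evolution by self-adjoint generators that change with $\tau$. The energy dissipated by this evolution controls the length of its path at each dyadic scale of $b-\tau$. Only $\log L$ scales matter, because the generators are comparable when $b-\tau\le b/L$. This gives a sector condition in the sense of Varadhan [11], with constant $O(\log L)$. The relaxation time can improve by at most the square of that constant.

The moving coordinates come from Kim and Milman [12]. The differential identities we use are close to those of Klartag and Putterman [13], who studied log-concave measures along the heat flow.

For Gaussian data, $R$ is self-adjoint and $R^2=S$. One might therefore suspect that the logarithm is an artifact of the proof. The next section shows that it is necessary, with exponent two.

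## 4 Harnessing non-reversibility with Restart

We describe the data in Sec 4.1, analyze them in Sec 4.2, and discuss consequences in Sec 4.3.

### 4.1 Method

Rescale so that $b=1$. The construction uses $n$ time scales, $N$ copies of a planar block at each scale, and a radius $\rho$. For $1\le j\le n$, set $s_j=2^{-j}$ and $\tau_j=1+s_j$.

The heat flow of $e^{|x|^2/(2\tau_j)}$ on $\mathbb R^2$ is proportional to $e^{|x|^2/(2(\tau_j-\tau))}$. Its reciprocal is an eigenfunction of the associated Langevin generator, with eigenvalue $-2/(\tau_j-\tau)$. We truncate this example to the centered disc $\mathbb B$ of radius $\rho$. Define

$$
A_{j,\tau}=P_\tau\big(e^{|\cdot|^2/(2\tau_j)}1_{\mathbb B}\big),\qquad U_\tau=P_\tau1_{\mathbb B},\qquad Z_j=\int A_{j,0},
$$

$$
\nu_{j,\tau}=\frac{A_{j,\tau}}{Z_j},\qquad
m_{j,\tau}=\sqrt{\frac{Z_j}{s_j}}\Big(\frac{U_\tau}{A_{j,\tau}}-\frac{\pi\rho^2}{Z_j}\Big),\qquad
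J_j(\tau)=\int m_{j,\tau}^2\,\nu_{j,\tau}.
$$

Under the block law $\nu_{j,0}$, the function $m_{j,\tau}$ is the posterior mean of the bounded, centered statistic $m_{j,0}$.

The blocks are coupled through a hidden vector. Let $\Sigma$ be the positive definite $n\times n$ matrix given by Lemma 4. Draw $W=\Sigma^{1/2}\xi'$, where $\xi'$ is standard Gaussian conditioned on $[-\log N,\log N]^n$. Given $W$, draw independent blocks

$$
X_0^{ji}\sim\big(1+N^{-1/2}W_j\,m_{j,0}\big)\nu_{j,0},\qquad j\le n,\ i\le N. \tag{3}
$$

For large $N$, the prefactor lies in $[\frac12,\frac32]$. The data point is $X_0=(X_0^{ji})\in\mathbb R^{2nN}$. After noising, (3) holds with $\tau$ in place of $0$.

### 4.2 Analysis

Put $V_j=1/J_j$ and consider the statistics

$$
Y^j_\tau(x)=V_j(\tau)\,N^{-1/2}\sum_{i=1}^Nm_{j,\tau}(x^{ji}).
$$

They are approximated by the following *Gaussian model*. Let

$$
\Xi_\tau=\operatorname{diag}(V_j(\tau)),\qquad \Gamma_\tau=\Sigma+\Xi_\tau,\qquad H=\Xi_1-\Xi_a .
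$$

Draw $W^\circ\sim\mathcal N(0,\Sigma)$. Let $Y^\circ_\tau-W^\circ$ be an independent centered Gaussian process with independent increments and covariance $\Xi_\tau$. The probability flow of this model is $\dot y=\frac12\dot\Xi_\tau\Gamma_\tau^{-1}y$. If $\Phi$ is its solution map from $a$ to $1$, its Restart operator $R_\circ$ is that of the chain

$$
y\longmapsto\Phi^{-1}\big(y+\mathcal N(0,H)\big).
$$

Isotropic noise on the data thus simulates anisotropic noise on $W$, with a separate time scale in each coordinate.

**Theorem 2 (Informal).** *On every noise interval and for every large $L$, some compactly supported data distribution has an $L$-Lipschitz denoiser and $T_S\ge c\log^2L\cdot T_R$.*

*Proof sketch.* We choose $\Sigma$ to pin $\sum_jW_j$ and leave the other directions broad. The ODE then carries the fluctuation of this sum through the $n$ scales in order. The matrix describing one iteration acquires a triangular part, whose antisymmetric component has size $n$. Aligning the broadest direction of $\Sigma$ with this component accelerates relaxation by $n^2$. The Gaussian model captures every slowly decaying function of the data once $\rho=e^{O(n)}$ is large enough, and $L=O(\rho^2)$. ∎

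The full proof is in Appendix A.1. Acceleration of Gaussian dynamics by a freely chosen antisymmetric term goes back to [14]. Here that term has to be generated by the exact probability flow. Our passage to the Gaussian model uses Le Cam's local asymptotic normality [15], which we verify directly.

### 4.3 Practical considerations

**Bounded data.** For a single Restart interval, the proof uses the Lipschitz bound only where $\tau\ge b/2$. If the data have diameter $B$, then (1) allows $L=\max\{2,B^2/(2b)\}$ there. The speedup is therefore always $O(\log^2(2+B/t_{\max}))$.

**Log-concave data.** Here (1) allows $L=2$. Let $C_P$ be the Poincaré constant of $p_a$. Klartag and Ordentlich [5, Theorem 1.1] prove

$$
e^{-(b-a)/C_P}\le\|S\|_0\le\big(1+(b-a)/C_P\big)^{-1}.
$$

Theorem 1 then gives $T_R\asymp1+C_P/(t_{\max}^2-t_{\min}^2)$, with universal constants.

**Cost.** We count iterations, and an ODE pass usually needs fewer score evaluations than an SDE pass. The discretization advantage identified in [1] is unaffected by our results.

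## 5 Conclusion and future direction

Replacing the SDE by the ODE in a noising loop can shorten the relaxation time by a factor of order $\log^2L$, and by no more. The gain is invisible in the one-step contraction coefficient.

Our results concern exact scores and solvers. The extremal example also has enormous dimension and diameter, so it proves sharpness in $L$ only. We leave open the best speedup in terms of $d$ or $B$, and the comparison for learned scores.

# Appendix

## A Proofs of Main Theoretical Results

Norms and inner products of functions are in $L^2(p_a)$ unless marked otherwise. We write $\|\cdot\|_\circ$ for the norm of $L^2(\mathcal N(0,\Gamma_a))$, a dot for $d/d\tau$, and $\Lambda=\log L$. Constants are universal in Theorem 3 and Sec A.2. Elsewhere $b=1$, and constants, including those in $\asymp$, depend only on $a$.

We use four standard facts.

- **(F1)** The heat semigroup satisfies $s|\nabla P_sF|^2\le P_s(F^2)-(P_sF)^2$ [16].
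- **(F2)** For a density $e^{-\phi}$ on a convex set with $\nabla^2\phi\succ0$, the Brascamp–Lieb inequality gives $\operatorname{Var}F\le\mathbb E[\nabla F^\top(\nabla^2\phi)^{-1}\nabla F]$ [16].
- **(F3)** Poincaré inequalities tensorize. Multiplying a density by a factor in $[\frac12,\frac32]$ at most triples the constant, and convolving with $\mathcal N(0,aI)$ adds at most $a$ [16].
- **(F4)** The maximal correlation of two jointly Gaussian vectors is attained by linear functions [17].

### A.1 Main Result

In a multi-level schedule, the sampler follows the ODE between Restart intervals. We identify a point at level $\tau$ with its image under $\Psi_\tau^{-1}$. The ODE segments then act trivially, and an iteration on $[a_i,b_i]\subset[a,b]$ has operator

$$
R_if=\big(P_{b_i-a_i}(f\circ\Psi_{b_i}^{-1})\big)\circ\Psi_{a_i}.
$$

**Theorem 3 (Formal version of Theorem 1).** *Suppose the data have compact support and the denoiser is $L$-Lipschitz on $[a,b]$, with $L\ge2$. Let $\chi(q)<\infty$ and $q_K=qR_1\cdots R_K$. For every integer $K'\ge1$,*

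$$
\chi(qS^{K'})\le\chi(q_K)+C\Lambda\sqrt{K/K'}\,\chi(q),
$$

$$
\mathrm{TV}(qS^{K'},p_a)\le\mathrm{TV}(q_K,p_a)+C\Lambda\sqrt{K/K'}\,\chi(q).
$$

*Moreover, $T_R/2\le T_S\le C\Lambda^2T_R$.*

*Proof.* Put $f_0=dq/dp_a-1$ and $f_i=R_i^*f_{i-1}$, so that $f_K=dq_K/dp_a-1$. For a unit vector $w$, set $g=R^*S^{K'-1}w$. Then $Rg=S^{K'}w$. Since $0\preceq S\preceq I$,

$$
\|g\|^2-\|Rg\|^2=\langle w,S^{2K'-1}(I-S)w\rangle\le\frac1{2K'} .
$$

Lemma 2 and Cauchy–Schwarz give

$$
|\langle w,S^{K'}(f_0-f_K)\rangle|
\le\frac{C\Lambda}{\sqrt{K'}}\sum_{i=1}^K\sqrt{\|f_{i-1}\|^2-\|f_i\|^2}
\le C\Lambda\sqrt{K/K'}\,\|f_0\| .
$$

The right side therefore bounds the $L^2$ and $L^1$ norms of $S^{K'}(f_0-f_K)$. As $S$ contracts both norms, the first two claims follow.

Now take every $R_i=R$ and $K=T_R$. The estimate holds for any mean-zero $f_0$, so $\|S^{K'}\|_0\le3/4$ for some $K'\le C\Lambda^2T_R$. Since $(3/4)^3<1/2$, we get $T_S\le3K'$. The inequality $T_R\le2T_S$ follows from (2). ∎

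**Theorem 4 (Formal version of Theorem 2).** *For every $0<a<b$ there are $c,L_0>0$, depending only on $a/b$, with the following property. For each $L\ge L_0$, there is a compactly supported distribution in some finite dimension whose denoiser is $L$-Lipschitz on $[a,b]$ and for which*

$$
T_R<\infty,\qquad T_S\ge c\log^2L\cdot T_R .
$$

*Proof.* Rescaling preserves $L$, $T_R$ and $T_S$, so take $b=1$. For a large multiple $n$ of three, set

$$
\theta=\lceil e^{n^2}\rceil,\qquad K=\theta^2,\qquad k=\lceil e^{C_0n}\rceil,\qquad \rho=\max\{4^n,k^2\},
$$

where $C_0\ge1$ is the constant in Lemma 7. Then $4^n\le\rho\le\sqrt\theta$. Use the data (3), with $N$ sufficiently large in terms of all other parameters. By Lemma 5, the denoiser is $C\rho^2$-Lipschitz. Since $\rho=e^{O(n)}$, we can arrange $C\rho^2\le L$ with $n\ge c\log L$.

*The SDE cycle is slow.* Let $\Theta$ be the linear function in Lemma 4(b). Then $f=\Theta(Y_a)$ has mean zero, because $\mathbb EY_a=\mathbb EW=0$. Lemma 6(a) gives

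$$
\|S\|_0\ge\frac{\|R^*f\|^2}{\|f\|^2}\ge1-\frac C{n^2K}.
$$

Since $S$ is self-adjoint, $T_S\ge cn^2K$.

*Restart is fast.* Let $f$ be bounded, with mean zero and norm one, and put $f_i=R^if$. By (F1),

$$
(1-a)\int|\nabla f_i|^2p_a\le\|f_{i-1}\|^2-\|f_i\|^2 .
$$

The right side is at most $1/K$ for some $i\in(5K,10K]$. Lemma 7 then gives a centered polynomial $\Theta$ of degree at most $k$, with $\|\Theta\|_\circ\le1$ and $\|f_i-\Theta(Y_a)\|\le1/50$.

The contraction $R_\circ^*$ preserves polynomials of degree at most $k$. Applying Lemma 6(b) $5K$ times, followed by Lemmas 6(a) and 4(a), yields

$$
\|(R^*)^{5K}[\Theta(Y_a)]\|\le\frac1{50}+5Kk^{Ck}e^{-\rho/2}+o_{N\to\infty}(1)\le\frac1{25}.
$$

The last inequality holds for large $n$ and $N$ because $\rho\ge k^2$. Therefore

$$
\|f_i\|^2=\langle f_i-\Theta(Y_a),f_i\rangle+\langle(R^*)^{5K}[\Theta(Y_a)],f_{i-5K}\rangle\le\frac3{50}.
$$

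So $\|R^{10K}f\|\le1/2$. All thresholds are uniform in $f$, and bounded functions are dense. Thus $T_R\le10K$ and $T_S/T_R\ge cn^2$. ∎

### A.2 Sector Bounds

For $f,g\in L^2(p_a)$, define

$$
F_\tau=P_{b-\tau}(f\circ\Psi_b^{-1}),\qquad u_\tau=F_\tau\circ\Psi_\tau,\qquad \delta(f)^2=\|f\|^2-\|Rf\|^2,
$$

and define $v_\tau$ from $g$ in the same way. Thus $u_b=f$ and $u_a=Rf$, and $\|u_\tau\|$ is nondecreasing.

**Lemma 1.** *For all $\tau\in[a,b]$,*

$$
\|u_\tau-u_a\|\le C\sqrt\Lambda\,\delta(f),\qquad |\langle Rg,f-Rf\rangle|\le C\Lambda\,\delta(f)\delta(g).
$$

*Proof.* By density, assume that $f\circ\Psi_b^{-1}$ and $g\circ\Psi_b^{-1}$ are smooth with compact support. Then $F_\tau$ is a Schwartz function. The Hessian of $\log p_\tau$ is bounded, so the integrations by parts below are justified.

Let $\mathcal L_\tau=\Delta+\nabla\log p_\tau\cdot\nabla$ and

$$
\mathcal E_\tau(u,v)=\int\nabla(u\circ\Psi_\tau^{-1})\cdot\nabla(v\circ\Psi_\tau^{-1})\,p_\tau .
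$$

The chain rule gives $\dot u_\tau=-\frac12(\mathcal L_\tau F_\tau)\circ\Psi_\tau$. Hence, for bounded Lipschitz $w$,

$$
\langle w,\dot u_\tau\rangle=\tfrac12\mathcal E_\tau(w,u_\tau). \tag{4}
$$

Put $E(\tau)=\int|\nabla F_\tau|^2p_\tau$. By (4), $\int_a^bE=\delta(f)^2$. Differentiating with the two heat equations gives $\dot E=\int\|\nabla^2F_\tau\|_{\rm HS}^2\,p_\tau\ge0$. Monotonicity and integration by parts in $\tau$ now give

$$
(b-\tau)E(\tau)\le\delta(f)^2,\qquad\int_a^b(b-\tau)\dot E\,d\tau\le\delta(f)^2. \tag{5}
$$

By the integrated Bochner identity and (1),

$$
4\|\dot u_\tau\|^2=\dot E-\int\nabla F_\tau^\top(\nabla^2\log p_\tau)\nabla F_\tau\,p_\tau\le\dot E+E/\tau .
$$

Let $b'=\max\{a,b-b/L\}$. We have $\int_a^{b'}(b-\tau)^{-1}d\tau\le\Lambda$ and $\int_0^b(\tau(b-\tau))^{-1/2}d\tau=\pi$. So (5) and Cauchy–Schwarz imply

$$
\int_a^{b'}\|\dot u_\tau\|\,d\tau\le\tfrac12(\sqrt\Lambda+\pi)\,\delta(f). \tag{6}
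$$

On $[b',b]$ the velocity field is $(L/b)$-Lipschitz, and this interval has length at most $b/L$. Hence $\mathcal E_\tau(w,w)\le e^2\mathcal E_{b'}(w,w)$ there. By (5) for $g$,

$$
\int_{b'}^b\mathcal E_\tau(v_{b'},v_{b'})\,d\tau\le e^2\delta(g)^2 .
$$

Integrating (4) therefore gives, for $\tau\in[b',b]$,

$$
|\langle v_{b'},u_\tau-u_{b'}\rangle|\le\tfrac e2\,\delta(f)\delta(g). \tag{7}
$$

Taking $g=f$, we obtain

$$
\|u_\tau-u_{b'}\|^2=\|u_\tau\|^2-\|u_{b'}\|^2-2\langle u_{b'},u_\tau-u_{b'}\rangle\le(1+e)\delta(f)^2 .
$$

With (6), this proves the first claim. For the second, use (4) to write

$$
\begin{aligned}
\langle v_a,u_b-u_a\rangle={}&\langle v_{b'},u_b-u_{b'}\rangle+\langle v_a-v_{b'},u_b-u_{b'}\rangle\\
&+\tfrac12\int_a^{b'}\mathcal E_\tau(v_\tau,u_\tau)\,d\tau+\int_a^{b'}\langle v_a-v_\tau,\dot u_\tau\rangle\,d\tau .
\end{aligned}
$$

By (6), (7), the first claim and Cauchy–Schwarz, the four terms are at most $C$, $C\sqrt\Lambda$, $\frac12$ and $C\Lambda$ times $\delta(f)\delta(g)$ in absolute value. ∎

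**Lemma 2.** *For every subinterval $[a_i,b_i]$,*

$$
|\langle Rg,f-R_i^*f\rangle|\le C\Lambda\,\delta(g)\sqrt{\|f\|^2-\|R_i^*f\|^2}.
$$

*Proof.* Start with the full interval. Put $\mathcal D(f)=\langle f,(I-S)f\rangle$, $f'=R^*f$ and $g'=R^*g$. Both $\delta(f')^2=\langle f,(S-S^2)f\rangle$ and $\|f-Sf\|^2$ are at most $\mathcal D(f)$. We have

$$
f-R^*f=(f-Sf)-(f'-Rf'),
$$

$$
\langle g,f-R^*f\rangle=\langle g,f-Sf\rangle-\langle Rg',f'-Rf'\rangle-\langle g-Sg,f'-Rf'\rangle .
$$

Lemma 1 thus gives

$$
\|f-R^*f\|\le C\sqrt{\Lambda\mathcal D(f)},\qquad|\langle g,f-R^*f\rangle|\le C\Lambda\sqrt{\mathcal D(f)\mathcal D(g)}. \tag{8}
$$

The same argument on $[a_i,b_i]$ proves (8) for $R_i$, with $\mathcal D_i(f)=\|f\|^2-\|R_i^*f\|^2$.

Now split $Rg=(v_a-v_{a_i})+v_{a_i}$. The first part has norm at most $C\sqrt\Lambda\,\delta(g)$. Since $v_{a_i}=R_iv_{b_i}$ and $0\preceq R_i^*R_i\preceq I$, the second satisfies

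$$
\mathcal D_i(v_{a_i})\le\|v_{b_i}\|^2-\|v_{a_i}\|^2\le\delta(g)^2 .
$$

Apply the two bounds in (8) for $R_i$ to the two parts. ∎

### A.3 Estimates for One Block

From now on $n$ is a sufficiently large multiple of three, $\theta=\lceil e^{n^2}\rceil$, $K=\theta^2$, and $4^n\le\rho\le\sqrt\theta$. Constants are uniform over this range of $\rho$.

**Lemma 3.** *Fix $j$ and $\tau\in[a,1]$, and drop these indices. Put $h=\tau_j-\tau$ and $\mathcal L=\Delta+\nabla\log\nu\cdot\nabla$.*

*(a) $J\asymp h^2/s_j$ and $-\dot J\asymp h/s_j$.*

*(b) The function $r=\mathcal Lm-(\dot J/J)m$ is orthogonal to $1$ and $m$ in $L^2(\nu)$, and $\|r\|_{L^2(\nu)}\le e^{-\rho}$.*

*(c) $\tau|\nabla m|\le2\rho(|m|+e^{-\rho})$ everywhere.*

*Proof.* Call a quantity *negligible* if it is bounded by $\rho^Ce^{-c\rho^{3/2}}$. Note that $\rho^{-1/2}\le s_j\le h\le3/2$.

The function $\omega=U/A$ is the posterior mean of the positive function $e^{-|y|^2/(2\tau_j)}$ on $\mathbb B$. Differentiating the posterior gives

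$$
|\nabla\omega|\le2\rho\omega/\tau,\qquad|\Delta\omega|\le8\rho^2\omega/\tau^2,\qquad|\nabla\log A|\le(|x|+\rho)/\tau. \tag{9}
$$

Since $\pi\rho^2/\sqrt{Zs_j}$ is negligible, (c) follows.

Completing the square gives

$$
A(x)=\frac{\tau_j}h\,e^{|x|^2/(2h)}\alpha(x),\qquad
\alpha(x)=\Pr\Big[\mathcal N\Big(\frac{\tau_jx}h,\frac{\tau\tau_j}hI\Big)\in\mathbb B\Big].
$$

Suppose first that $|x|\le\rho h/4$. Then $x$ and $\tau_jx/h$ have norm at most $\rho/2$. Gaussian tail bounds show that $1-\alpha$ and $1-U$ are negligible, together with their first two derivatives. Also

$$
\Big(\Delta+\frac xh\cdot\nabla\Big)e^{-|x|^2/(2h)}=-\frac2h\,e^{-|x|^2/(2h)} .
$$

Thus $(\mathcal L\omega+2\omega/h)/\omega$ is negligible on this disc. The integral of $\omega^2A$ over the disc is $2\pi h^2/\tau_j$, up to a negligible error.

Next, $\omega$ is nonincreasing in $|x|$. Indeed, the angular average of $e^{x\cdot y/\tau}$ is a power series in $|x||y|$ with nonnegative coefficients. Its logarithm is therefore convex in $\log|x|+\log|y|$. So the posterior of $|y|$ increases in likelihood-ratio order with $|x|$.

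It follows that $\omega$ is negligible outside the disc, as it is on the boundary. Since $\omega^2A=\omega U$, the integral of $(\rho+|x|)^2\omega^2A$ over the exterior is negligible. Using (9) there, we conclude that

$$
J-\frac{2\pi h^2}{\tau_js_j}\qquad\text{and}\qquad\|\mathcal Lm+2m/h\|_{L^2(\nu)}
$$

are negligible.

Finally, $m\nu$ and $\nu$ solve the heat equation, so

$$
\partial_\tau m=\tfrac12\Delta m+\nabla\log\nu\cdot\nabla m,\qquad\dot J=-\int|\nabla m|^2\nu=\int m\,\mathcal Lm\,\nu. \tag{10}
$$

Hence $\dot J+2J/h$ is negligible, which proves (a). The function $r$ has mean zero and is the component of $\mathcal Lm$ orthogonal to $m$. Its norm is at most that of $\mathcal Lm+2m/h$, which proves (b). ∎

With $s=1-\tau$, part (a) says that

$$
V_j\asymp\frac{s_j}{(s+s_j)^2},\qquad\dot V_j\asymp\frac{s_j}{(s+s_j)^3}. \tag{11}
$$

### A.4 Mixing in the Gaussian Model

**Lemma 4.** *Under (11), there is a matrix $\Sigma$ with $I/n\preceq\Sigma\preceq e^{Cn}KI$ such that:*

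*(a) $\|R_\circ^{5K}\|_0\le1/50$;*

*(b) some linear $\Theta$ with $\|\Theta\|_\circ=1$ satisfies $1-\|R_\circ^*\Theta\|_\circ^2\le C/(n^2K)$.*

*Proof.* **Step 1: the choice of $\Sigma$.** Let $\mathbf 1$ be the all-ones vector, and define

$$
V=1+\sum_jV_j,\qquad\beta_j(\tau)=\int_a^\tau\frac{\dot V_j}{2\sqrt V},\qquad\bar\beta=\beta(1),\qquad\Omega=\int_a^1\dot\beta\,\beta^\top d\tau .
$$

Summing and integrating (11) gives $V\asymp(s+s_n)^{-1}$ and $\bar\beta_j^2\asymp H_{jj}\asymp1/s_j$. Since $\sum_j\beta_j=\sqrt V-\sqrt{V(a)}$, we also have

$$
\Omega+\Omega^\top=\bar\beta\bar\beta^\top,\qquad\Omega\mathbf 1=\tfrac12H\mathbf 1-\sqrt{V(a)}\,\bar\beta. \tag{12}
$$

Let $\sigma_j$ be independent variables with densities $\dot\beta_j(1-s)/\bar\beta_j$ on $[0,1-a]$. These densities are at most $Cs_j^{3/2}(s+s_j)^{-5/2}$. So $\sigma_j/s_j\in[1/\lambda,\lambda]$ with probability at least $1-C/\lambda$, for every $\lambda\ge1$. Therefore

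$$
\frac{\Omega_{jl}}{\bar\beta_j\bar\beta_l}=\Pr(\sigma_l>\sigma_j)=1_{\{l<j\}}+O(2^{-|j-l|/2}). \tag{13}
$$

The error matrix has bounded absolute row and column sums, and hence bounded operator norm.

Choose a nonzero $\tilde y$, constant on each third of $\{1,\dots,n\}$, such that $y_j=\tilde y_j/\bar\beta_j$ satisfies

$$
y^\top H\mathbf 1=0,\qquad y^\top\bar\beta=0 .
$$

This is possible because there are two constraints on three parameters. Normalize so that $y^\top Hy=2$, which gives $|\tilde y|\asymp1$ and $|y|\le C$. Put

$$
M=\tfrac12H-\frac{H\mathbf 1\bar\beta^\top}{\sqrt{V(1)}}+\Omega,\qquad\zeta=M^\top y=\tfrac12Hy+\Omega^\top y .
$$

By (12), $\zeta\cdot y=1$ and $\zeta\cdot\mathbf 1=0$. Also $|\zeta|\le e^{Cn}$.

By (13), the vector $(\zeta_l/\bar\beta_l)_l$ is within bounded distance of $(\sum_{j>l}\tilde y_j)_l$. On one of the thirds, these partial sums form an arithmetic progression with step at least $c/\sqrt n$ in absolute value. Their Euclidean norm is thus at least $cn$, and

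$$
\zeta^\top H^{-1}\zeta\ge cn^2. \tag{14}
$$

With $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$, define

$$
\Sigma=I/n+\theta\Pi+K\zeta\zeta^\top .
$$

To prove (b), take $z=H^{-1}\zeta$. The variance of $z\cdot Y_a^\circ$ is at least $K(\zeta^\top H^{-1}\zeta)^2$. Its conditional variance given $Y_1^\circ$ is at most $z^\top Hz=\zeta^\top H^{-1}\zeta$. Normalize and apply (14).

**Step 2: one iteration.** The operator $R_\circ$ sends the linear function with coefficient vector $z$ to the one with coefficient vector $Gz$. Here $G=\Phi^{-\top}$ is the solution map from $a$ to $1$ of

$$
\dot z=-\tfrac12\Gamma_\tau^{-1}\dot\Xi_\tau z. \tag{15}
$$

Along (15), $z^\top\Gamma_\tau z$ is constant and $\frac d{d\tau}(\Gamma_\tau z)=\frac12\dot\Xi_\tau z$. Consequently

$$
\Gamma_a(I-G)z(a)=Hz(1)-\tfrac12\int_a^1\dot\Xi_\tau z(\tau)\,d\tau. \tag{16}
$$

The entries of $\Gamma_\tau\mathbf 1$ are positive and sum to $V$. So any $x$ can be written as $\frac{x\cdot\mathbf 1}V\Gamma_\tau\mathbf 1+x'$, with $x'\perp\mathbf 1$ and $|x'|\le2\sqrt n|x|$. Then

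$$
0\le x^\top\Gamma_\tau^{-1}x-\frac{(x\cdot\mathbf 1)^2}V=x'^\top\Gamma_\tau^{-1}x'\le\frac{4n}\theta|x|^2 .
$$

If we replace $\Gamma_\tau^{-1}$ by $\mathbf 1\mathbf 1^\top/V$ in (15), the solution becomes

$$
z(\tau)=z(a)-\frac{\beta(\tau)\cdot z(a)}{\sqrt{V(\tau)}}\,\mathbf 1,
$$

and the right side of (16) becomes $Mz(a)$. The coefficient matrix of this modified equation has $\ell^\infty$ operator norm $\dot V/(2V)$, whose integral is $O(n)$. Grönwall's inequality therefore gives

$$
\|\Gamma_a(I-G)-M\|_{\rm op}\le e^{Cn}/\theta. \tag{17}
$$

**Step 3: many iterations.** Let $z_i=G^iz_0$, with $z_0^\top\Gamma_az_0=1$. The conservation law for (15) gives

$$
z_i^\top\Gamma_az_i-z_{i+1}^\top\Gamma_az_{i+1}=z_{i+1}^\top Hz_{i+1}.
$$

Since $H\succeq cI$, we have $\sum_{i\ge1}|z_i|^2\le C$. Write $\Gamma_a=\Gamma'+K\zeta\zeta^\top$, where $0\preceq\Gamma'\preceq2\theta I$, and set

$$
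x_i=\sqrt K\,\zeta\cdot z_i,\qquad\ell_i=K^{-1/2}y^\top\Gamma_az_i .
$$

Then $x_i^2+z_i^\top\Gamma'z_i\le1$. Since $\zeta\cdot y=1$, Cauchy–Schwarz gives $|\ell_i-x_i|\le C\theta^{-1/2}$. By (17) and $M^\top y=\zeta$,

$$
\big|\ell_{i+1}-(1-K^{-1})\ell_i\big|\le\frac C{K\sqrt\theta}+\frac{e^{Cn}|z_i|}{\theta\sqrt K}.
$$

Summed over $1\le i\le5K$, the right side tends to zero as $n\to\infty$. Hence $|x_i|\le e^{-4}+o(1)$ for $4K<i\le5K$.

One of these indices has $|z_i|^2\le C/K$, and so $z_i^\top\Gamma'z_i\le C/\theta$. By monotonicity, $(z_{5K}^\top\Gamma_az_{5K})^{1/2}\le e^{-4}+o(1)\le1/50$. This is (a) for linear functions, and (F4) extends it to all mean-zero functions. ∎

### A.5 From the Data to the Gaussian Model

In this section $n$ and $\rho$ are fixed, $N$ is sufficiently large, and $o(1)$ refers to $N\to\infty$. Constants in estimates of the form $O(\cdot)$ as $N\to\infty$ may depend on $n$ and $\rho$. Write $\hat J_j(x)=N^{-1}\sum_im_{j,\tau}(x^{ji})^2$.

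**Lemma 5.** *For all $x$ and all $\tau\in[a,1]$, $\operatorname{Cov}(X_0\mid X_\tau=x)\preceq C\rho^2I$.*

*Proof.* Fix $x$ and a unit vector $v$, and let $v^j$ be the part of $v$ at scale $j$. Given $X_\tau=x$ and $W$, the blocks are independent and lie in $\mathbb B$. So $v\cdot X_0$ has conditional variance at most $\rho^2$. It remains to bound the posterior variance of

$$
F(W)=\mathbb E[v\cdot X_0\mid X_\tau=x,W].
$$

The derivative in $w_j$ of the conditional mean of block $(j,i)$ is

$$
\frac{N^{-1/2}\,\tau\nabla m_{j,\tau}(x^{ji})}{\big(1+N^{-1/2}w_jm_{j,\tau}(x^{ji})\big)^2}.
$$

Lemma 3(c) and Cauchy–Schwarz give $|\partial_jF|^2\le C\rho^2|v^j|^2(\hat J_j+e^{-2\rho})$.

The posterior of $W$ has convex support. By (3), the Hessian of its negative log-density is at least

$$
\Sigma^{-1}+\tfrac49\operatorname{diag}(\hat J_j)\succeq\tfrac49\operatorname{diag}(\hat J_j+e^{-2\rho}),
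$$

where we used $e^{Cn}K\le e^{2\rho}$. Now (F2) bounds the posterior variance of $F$ by $C\rho^2$. ∎

**Lemma 6.** *Let $k\ge n$. Uniformly over polynomials $\Theta$ of degree at most $k$ with $\|\Theta\|_\circ\le1$:*

*(a) $\|\Theta(Y_a)\|=\|\Theta\|_\circ+o(1)$ and $\|R^*[\Theta(Y_a)]\|=\|R_\circ^*\Theta\|_\circ+o(1)$;*

*(b) $\|R^*[\Theta(Y_a)]-(R_\circ^*\Theta)(Y_a)\|\le k^{Ck}e^{-\rho/2}+o(1)$.*

*Proof.* **Step 1: the posterior.** Given $W$, the coordinates of $Y_\tau(X_\tau)$ are independent normalized sums of bounded i.i.d. variables. Their means are $W_j$ and their variances tend to $V_j$. So $(W,Y_\tau)$ converges to $(W^\circ,Y^\circ_\tau)$ in law and in all moments. Each moment is bounded uniformly in $N$ and $\tau$.

On the support of $W$ we have $|w|=O(\log N)$. Also $\hat J_j-J_j=O_{\Pr}(N^{-1/2}\log N)$. Expanding the logarithm gives, uniformly over that support,

$$
\sum_{j,i}\log\big(1+N^{-1/2}w_jm_{j,\tau}(X^{ji}_\tau)\big)=\sum_j\frac{w_jY^j_\tau-w_j^2/2}{V_j}+o_{\Pr}(1).
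$$

The main term is the log-likelihood of the Gaussian model. For a polynomial $\varphi$, put $\mathsf E_\tau\varphi(y)=\mathbb E[\varphi(W^\circ)\mid Y_\tau^\circ=y]$. Since $Y_\tau$ is tight and the support of $W$ exhausts $\mathbb R^n$,

$$
\mathbb E[\varphi(W)\mid X_\tau]-(\mathsf E_\tau\varphi)(Y_\tau)\longrightarrow0 \tag{18}
$$

in probability. The moment bounds upgrade this to convergence in $L^2$. On polynomials of bounded degree and norm, the convergence is uniform, because that space is finite-dimensional.

**Step 2: the forward process.** The Gaussian posterior mean $y\mapsto\Sigma\Gamma_a^{-1}y$ is invertible. So $\mathsf E_a$ is a bijection on polynomials of degree at most $k$. Write $\Theta=\mathsf E_a\varphi$ and $\Theta'=\mathsf E_1\varphi$.

Both $W\to X_a\to X_1$ and its Gaussian analogue are Markov chains. The tower property and (18) give

$$
R^*[\Theta(Y_a)]=\Theta'(Y_1\circ\Psi_1)+o(1)\ \text{ in }L^2,\qquad R_\circ^*\Theta=\Theta'\circ\Phi. \tag{19}
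$$

Together with convergence of moments, this proves (a).

**Step 3: the ODE.** Put $\hat W=\mathbb E[W\mid X_\tau=x]$. Differentiating the mixture (3) shows that the score in block $(j,i)$ is

$$
\nabla\log\nu_{j,\tau}(x^{ji})+N^{-1/2}\nabla m_{j,\tau}(x^{ji})\big(\hat W_j+O(N^{-1/2}\log^2N)\big).
$$

Let $x_\tau=\Psi_\tau(X_a)$, which has law $p_\tau$. By (10),

$$
\frac d{d\tau}m_{j,\tau}(x^{ji}_\tau)=\tfrac12\mathcal Lm_{j,\tau}-\tfrac12N^{-1/2}|\nabla m_{j,\tau}|^2\big(\hat W_j+o(1)\big).
$$

Substitute $\mathcal Lm=(\dot J/J)m+r$ and sum over $i$. The average of $|\nabla m_{j,\tau}|^2$ tends to $-\dot J_j$ by the law of large numbers. Since $V_j=1/J_j$, we obtain

$$
\frac d{d\tau}Y^j_\tau(x_\tau)=\frac{\dot V_j}{2V_j}(Y_\tau^j-\hat W_j)+\frac{V_j}{2\sqrt N}\sum_ir_{j,\tau}(x_\tau^{ji})+o(1).
$$

By (18), $Y_\tau-\hat W=\Xi_\tau\Gamma_\tau^{-1}Y_\tau+o(1)$. These remainders tend to zero in $L^2$ for each $\tau$, and their $L^2$ norms are uniformly bounded.

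By Lemma 3(b), the variables $r_{j,\tau}(X_\tau^{ji})$ are conditionally centered given $W$, with variance at most $\frac32e^{-2\rho}$. They are also conditionally independent. So $Y_\tau(x_\tau)$ solves the Gaussian probability flow with a forcing term of $L^2$ norm at most $e^{Cn-\rho}+o(1)$.

That flow preserves $y^\top\Gamma_\tau^{-1}y$, and $\Gamma_\tau\succeq I/n$. Put

$$
\eta=\Gamma_1^{-1/2}\,Y_1\circ\Psi_1,\qquad\eta'=\Gamma_1^{-1/2}\,\Phi Y_a .
$$

Variation of constants and dominated convergence give $\|\eta-\eta'\|\le e^{Cn-\rho}+o(1)$. Both vectors converge in moments to a standard Gaussian.

Let $\psi=\Theta'\circ\Gamma_1^{1/2}$, which has standard Gaussian norm at most one. Its Hermite expansion has at most $(n+1)^k$ terms, each with absolute monomial coefficients summing to at most $k!$. Thus $|\nabla\psi(y)|\le k^{Ck}(1+|y|)^k$, and

$$
|\psi(\eta)-\psi(\eta')|^2\le k^{Ck}\,|\eta-\eta'|\,(1+|\eta|+|\eta'|)^{2k+1}.
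$$

By Cauchy–Schwarz, the expectation is at most $k^{Ck}e^{-\rho}+o(1)$. With (19), this proves (b). ∎

**Lemma 7.** *There is $C_0\ge1$, independent of $n$ and $\rho$, such that the following holds for $k=\lceil e^{C_0n}\rceil$ and all large $N$. Suppose $f$ is smooth, bounded and mean-zero, with*

$$
\|f\|\le1,\qquad(1-a)\int|\nabla f|^2p_a\le1/K .
$$

*Then $\|f-\Theta(Y_a)\|\le1/50$ for some polynomial $\Theta$ of degree at most $k$ that is centered under $\mathcal N(0,\Gamma_a)$ and has $\|\Theta\|_\circ\le1$.*

*Proof.* Under $\nu_{j,0}$, the radius has density $\lambda(r)\propto re^{r^2/(2\tau_j)}$ on $[0,\rho]$, and $\lambda'\ge\lambda$. If $g(\rho)=0$, then

$$
\int g^2\lambda\le\int g^2\lambda'=-2\int gg'\lambda .
$$

So the radius has Poincaré constant at most $4$. The angle is independent and uniform, so the whole block has constant at most $\rho^2$.

By (F3), the law of $X_a$ given $W$ has Poincaré constant at most $C\rho^2$. For functions invariant under separate rotations of the blocks, the constant is at most $C$. Indeed, the proofs of (F3) apply within this class, since the prefactors in (3) are radial and $P_a$ preserves radial functions.

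Put $F(w)=\mathbb E[f(X_a)\mid W=w]$. The first of these Poincaré inequalities gives

$$
\mathbb E\big(f(X_a)-F(W)\big)^2\le C\rho^2/K\le C/\theta. \tag{20}
$$

Let $\bar f$ be the average of $f$ over separate rotations of the blocks. It has the same conditional mean $F$, and its gradient energy is no larger. The second Poincaré inequality gives $\mathbb E\operatorname{Var}(\bar f\mid W)\le C/K$.

The derivative $\partial_jF$ is the conditional covariance of $\bar f$ with the likelihood score for $w_j$. These scores are conditionally independent, with variances at most $2J_j(a)\le C2^n$. Therefore

$$
\mathbb E|\nabla F(W)|^2\le C2^n/K .
$$

Realize $W=\Sigma^{1/2}\kappa_N(\xi)$, where $\xi$ is standard Gaussian and $\kappa_N$ is the coordinatewise increasing transport to the truncated Gaussian. In one dimension $|\kappa_N(t)|\le|t|$, so the change-of-variables formula gives $0\le\kappa_N'\le1$. Thus $\varphi(\xi)=F(W)$ is centered, has norm at most one, and satisfies

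$$
\mathbb E|\nabla\varphi|^2\le\|\Sigma\|_{\rm op}\,C2^n/K\le e^{Cn}.
$$

This bound does not depend on $\rho$. The projection $\varphi_k$ of $\varphi$ onto Hermite degrees at most $k$ satisfies $\mathbb E(\varphi-\varphi_k)^2\le e^{Cn}/k$. Choose $C_0$ to make this at most $10^{-4}$.

Since $\kappa_N(\xi)\to\xi$ in all moments, $\varphi_k(\xi)-\varphi_k(\Sigma^{-1/2}W)\to0$ in $L^2$, uniformly over such polynomials. Set $\Theta=\mathsf E_a[\varphi_k\circ\Sigma^{-1/2}]$. It is centered, has degree at most $k$, and has $\|\Theta\|_\circ\le1$. Conditioning on $X_a$ and using (18) and (20), we conclude that

$$
\|f-\Theta(Y_a)\|\le C\theta^{-1/2}+\tfrac1{100}+o(1)\le\tfrac1{50}. \qquad ∎
$$
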